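\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hypertexnames=false]{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[numberlike=theorem]{proposition}
\declaretheorem[numberlike=theorem]{assumption}
\declaretheorem[numberlike=theorem]{lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Convex-Region Expansion\\ under Diffusion-Style Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling-based optimization (SBO) descends a Gaussian-smoothed version of its objective. The theory of Yi, Pan, Shi and Qu for such methods rests on a landscape theorem: the smoothed objective is strongly convex on a ball around the global minimizer whose radius grows like $\sqrt t$, where $t$ is the sampling variance. We prove this theorem in about a page. One pointwise comparison of Gaussian kernels replaces the variational problem and all the case distinctions of the original argument. The proof gives the same curvature under weaker hypotheses, in every dimension, on a larger ball whose radius grows \emph{linearly} in $t$. The same estimate bounds the optimality gap caused by smoothing, with a factor $\sqrt d$ that is absent from the original bound and that we show to be necessary. Finally, we deduce a convergence guarantee for annealed SBO.
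\end{abstract}

\section{Introduction}

A common way to minimize a nonconvex function $f$ without gradients is to draw Gaussian samples around the current point and average them with weights $e^{-f/\lambda}$. With infinitely many samples, this is a gradient step on a smoothed objective $g(x;t)$, where $t$ is the sampling variance. The behavior of such sampling-based optimization (SBO) methods is therefore governed by the shape of $g$.

\citet{yi2026} describe this shape when $f$ is strongly convex near its global minimizer $x^*$ and its Gibbs distribution has sub-Gaussian tails. Their main landscape result (Theorem~4.3 there, the \emph{Strongly Convex Bound}) states that $g(\cdot;t)$ is strongly convex on a ball around $x^*$ that expands with $t$. Their optimality-gap and convergence theorems are built on it.

The proof is long. It splits a posterior distribution into a convex core and a tail, and treats the conditional moments of the tail separately from its probability. The moments lead to an optimization over densities, with Lagrange multipliers and truncated Gaussian integrals. The probability needs two different bounds. These are then combined by cases according to the position of $x$, the scale of the tail and the size of $t$, for sufficiently large dimension. This raises a question:

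\begin{center}
\emph{Can one estimate control the tail at all positions, noise levels and dimensions?}
\end{center}

It can, provided we do not condition on the tail. The Hessian of $g$ only requires the \emph{unconditioned} second moment of the tail. Its denominator is the whole smoothed density, which a small ball around $x^*$ bounds from below.

\textbf{Contribution.}
Our main contribution is a short proof of the Strongly Convex Bound, in a stronger form (Theorem~\ref{thm:sc}). It consists of one elementary lemma and one variance computation (Appendix~\ref{app:sc}). The only outside input is the classical Brascamp--Lieb inequality, which the original proof also uses. We then draw two consequences: a corrected optimality-gap bound (Theorem~\ref{thm:gap}) and a convergence guarantee for annealed SBO (Theorem~\ref{thm:conv}). The main proof is independent of both.

\section{Related Work}

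\textbf{Landscape of the smoothed objective.}
The closest work is \citet{yi2026}, and we know of no other proof of their theorem. We keep their starting point: write the Hessian through a posterior covariance, split at the boundary of the convex core, and use Brascamp--Lieb inside. What changes is the treatment of the outside, which occupies nearly all of their proof. \citet{naldi2026} study the same function under the name soft Moreau envelope. For large smoothing they prove convexity on a linearly growing ball, assuming a global dissipativity condition on $\nabla f$. For globally smooth $f$ they also obtain stationarity errors of order $\sqrt{dt}$. Here $f$ needs no regularity outside the core, and every $t>0$ is covered.

\textbf{Log-concavity along the heat flow.}
The covariance formula for the Hessian is standard; see \citet{bardet2018} for compactly supported measures and \citet{brigati2024} for log-Lipschitz perturbations of strongly log-concave ones. As in Lemma~2.1 of the latter paper, we bound a variance by centering at the mean of a log-concave reference measure. That paper also shows that tail decay alone cannot give convexity on all of $\R^d$.

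\textbf{Laplace principles for SBO.}
Bounding a normalizing constant by the mass of a small ball is the device behind the quantitative Laplace principle of \citet{fornasier2024}. We use it with the Gaussian kernel as the weight. \citet{fornasier2026} and \citet{fiedler2026} use that principle to prove convergence of the softmax iteration at sufficiently low temperature. Our convergence argument follows the pattern in \citet{fiedler2026}, combining contraction of the mean update with a standard importance-sampling estimate \citep[see also][]{agapiou2017}.

\section{Problem Formulation and Preliminaries}

Let $f:\R^d\to\R$ be measurable with global minimizer $x^*$. For a temperature $\lambda>0$, let $P_0$ be the probability measure with density $p_0\propto e^{-f/\lambda}$. With $k(z;t)=(2\pi t)^{-d/2}e^{-\|z\|^2/(2t)}$, the smoothed density and objective are
\[
p(x;t)=\int p_0(y)\,k(x-y;t)\,dy,\qquad g(x;t)=-\lambda\log p(x;t).
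\]
The softmax update of SBO draws independent samples $y_1,\dots,y_N\sim\mathcal N(x_m,t_mI)$ and sets
\begin{equation}\label{eq:softmax}
x_{m+1}=\frac{\sum_i e^{-f(y_i)/\lambda_m}\,y_i}{\sum_i e^{-f(y_i)/\lambda_m}}.
\end{equation}

\textbf{Roadmap.}
Section~\ref{sec:prelim} recalls two classical tools. Section~\ref{sec:main} states the results and compares them with those of \citet{yi2026}. Complete proofs are in Appendices~\ref{app:landscape} and~\ref{app:conv}.

\subsection{Preliminaries: Curvature and posterior covariance}\label{sec:prelim}

\textbf{Posterior.}
Define $\pi_{x,t}(y)=p_0(y)k(x-y;t)/p(x;t)$, and let $\mu_t(x)$ be its mean. Differentiating under the integral gives Tweedie's identities
\begin{equation}\label{eq:tweedie}
\nabla g(x;t)=\frac\lambda t\bigl(x-\mu_t(x)\bigr),\qquad
\nabla\mu_t(x)=\frac1t\Cov(\pi_{x,t}),\qquad
\nabla^2g(x;t)=\frac{\lambda}{t^2}\bigl(tI-\Cov(\pi_{x,t})\bigr).
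\end{equation}

\textbf{Brascamp--Lieb inequality} \citep{brascamp1976,bobkov2000}.
Let $U$ be $(1/v)$-strongly convex on an open ball, and let $\nu$ be the probability measure on that ball with density proportional to $e^{-U}$. Then every Lipschitz function $h$ satisfies
\begin{equation}\label{eq:bl}
\Var_\nu(h)\le v\,\E_\nu\|\nabla h\|^2.
\end{equation}
This is usually stated for $U\in C^2$. The general case follows by mollifying $U$ on smaller concentric balls, which preserves strong convexity, and passing to the limit.

\section{Main results}\label{sec:main}

We first list the assumptions, then state the two landscape theorems, and finally apply them to \eqref{eq:softmax}.

\subsection{Assumptions}

The two structural assumptions are those of \citet{yi2026}.

\begin{assumption}[Sub-Gaussian tail]\label{as:tail}
There are $D_\tau,\tau>0$ such that $P_0(\|y-x^*\|\ge a)\le e^{-a^2/(2\tau^2)}$ for all $a\ge D_\tau$.
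\end{assumption}

\begin{assumption}[Convex core]\label{as:core}
On $B_\tau=\{y:\|y-x^*\|<D_\tau\}$, the function $f$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient. We write $\kappa_0=\beta/\alpha\ge1$.
\end{assumption}

Fix $C_\alpha\in(0,1)$. Our landscape results need a single condition on the parameters:
\begin{equation}\label{eq:cond}
D_\tau^2\ \ge\ \max\Bigl\{\frac{25\,d\,\tau^2}{1-C_\alpha},\ \frac\lambda\alpha\Bigr\}.
\end{equation}
For comparison, \citet{yi2026} take $\lambda\le\lambda_{\max}$ and an expansion factor $C_E$, and require
\begin{equation}\label{eq:old}
\begin{gathered}
\text{(i)}\ \ D_\tau^2\ge bd\quad\text{with}\quad
b\ge\max\Bigl\{\frac{9\lambda_{\max}}{4\beta},\ \frac{1-C_\alpha}{18}\kappa_0^2,\ \frac{81}{8e}\kappa_0^4\Bigr\},
\qquad \text{(ii)}\ \ P_0(B_\tau^c)\le\frac1d,\\
\text{(iii)}\ \ \tau^2\le\frac4{27}(1-C_\alpha)\kappa_0^2,\qquad
\text{(iv)}\ \ C_E^2\le\frac{\beta}{16\lambda_{\max}b}\frac{\log d}{d},\qquad
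\text{(v)}\ \ \lambda\le2\alpha.
\end{gathered}
\end{equation}
Their proof also takes $C_E\le1/3$ (its Step~5). This follows from (iv) in the regime they treat, where $\alpha,\beta,\lambda_{\max},C_\alpha$ are fixed and $d$ is sufficiently large (its Step~7). Some such restriction must be read into their statement, which is false under \eqref{eq:old} alone (Proposition~\ref{prop:ex}(a)). We keep $C_E\le1/3$ and drop the requirement that $d$ be large.

\subsection{Coverage and Optimality from One Tail Estimate}

\textbf{Coverage.}
The following theorem contains Theorem~4.3 of \citet{yi2026} as its second assertion.

\begin{restatable}[Strongly convex bound]{theorem}{SCBound}\label{thm:sc}
Let Assumptions~\ref{as:tail} and~\ref{as:core} hold in any dimension $d\ge1$. Under \eqref{eq:cond}, for every $t>0$,
\[
\nabla^2g(x;t)\succeq\frac{C_\alpha\lambda}{t+\lambda/\alpha}\,I
\quad\text{on}\quad
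\cR(t):=\{x:\|x-x^*\|\le R(t)\},\qquad R(t):=\frac{D_\tau}{3}\Bigl(1+\frac{t}{2\tau^2}\Bigr).
\]
In particular, under \eqref{eq:old} with $C_E\le1/3$, the same bound holds on
\[
\cR_{SC}(t):=\Biggl\{x:\|x-x^*\|\le C_E\min\Biggl(\sqrt{\frac{t+\lambda/\beta}{\lambda/\beta}},\sqrt{\frac{t+\tau^2}{\tau^2}}\Biggr)D_\tau\Biggr\}.
\]
\end{restatable}

The form of $R(t)$ explains why no cases are needed. Put $x^*=0$. The point $x$ enters the posterior only through the tilt $e^{\langle x,y\rangle/t}$, and on $\cR(t)$ its slope is at most $\frac{D_\tau}{3t}+\frac{D_\tau}{6\tau^2}$. Outside the core, the kernel's decay $e^{-\|y\|^2/(2t)}$ absorbs the first summand and the sub-Gaussian tail absorbs the second. The proof of the first assertion does not use $\beta$.

\textbf{Optimality gap.}
The same tail estimate limits how far smoothing moves the minimizer.

\begin{restatable}[Optimality gap]{theorem}{GapBound}\label{thm:gap}
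Let Assumptions~\ref{as:tail} and~\ref{as:core} and condition \eqref{eq:cond} hold. Let $x_t^*$ minimize $g(\cdot;t)$ over a closed ball centered at $x^*$ and contained in $\cR(t)$. Then
\[
\|x_t^*-x^*\|\le G(t):=
\min\Bigl\{\frac{(1-C_\alpha)t}{4C_\alpha D_\tau},\ (D_\tau+\tau)\frac{t+\lambda/\alpha}{C_\alpha t}\Bigr\}
+\frac{\kappa_0-1}{2C_\alpha}\sqrt{\frac{d}{1/t+\alpha/\lambda}}.
\]
\end{restatable}

Theorem~4.4 of \citet{yi2026} asserts this bound with $1/(2\pi)$ in place of $d$ under the square root. That version is false. For a separable objective, smoothing can shift every coordinate by order $\sqrt t$, so the gap has order $\sqrt{dt}$ (Proposition~\ref{prop:ex}(b)).

\subsection{\texorpdfstring{Convergence with a Varying Smoothing Parameter $t$}{Convergence with a Varying Smoothing Parameter t}}

Any starting point lies in $\cR(t_0)$ once $t_0$ is large enough. Decreasing $t$ geometrically then keeps the iterates in the convex region. Write $c_t=C_\alpha t/(t+\lambda/\alpha)$, and let $c_m$ and $G_m$ denote $c_t$ and $G(t)$ at $(t,\lambda)=(t_m,\lambda_m)$.

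\begin{restatable}[Convergence of annealed SBO]{theorem}{ConvBound}\label{thm:conv}
Let $t_0\ge t_F>0$, $x_0\in\cR(t_0)$ and $t_{m+1}=\max\{\gamma t_m,t_F\}$, where $0<1-\gamma\le\min\{1,\tau^2\}/10$. Let $M_0$ be the first index with $t_m=t_F$, and let $\lambda_m$ be constant for $m\ge M_0$. Suppose that Assumptions~\ref{as:tail} and~\ref{as:core} and conditions (i), (iii), (v) of \eqref{eq:old} hold at every $\lambda_m$, with the same $D_\tau$, $\tau$ and $C_\alpha\ge1/2$. For each $0<\zeta\le D_\tau/15$ there is a finite $V$, given in \eqref{eq:V}, with the following property. If $M\ge M_0$, $\delta\in(0,1)$ and $N\ge4MV/\delta$, then with probability at least $1-\delta$ the iterates \eqref{eq:softmax} satisfy
\[
\|x_M-x^*\|\le G_{M_0}+(1-c_{M_0})^{M-M_0}R(t_F)+\zeta.
\]
\end{restatable}

The three terms are the smoothing bias, the contraction and the sampling error, and the first tends to zero with $t_F$. This is a counterpart of Theorems~4.5 and~4.6 of \citet{yi2026}, with a different step size and sample bound. We do not claim their sample-size formulas, and our $V$ can be exponentially large in $d$.

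\section{Conclusion and Future Work}

The expansion of the convex region follows from Brascamp--Lieb on the core and one kernel comparison outside it. This argument also enlarges the region and removes the restriction to high dimension. We have not determined the optimal growth rate of the radius, nor treated objectives with several global minimizers.

\begin{thebibliography}{10}

\bibitem[Agapiou et~al.(2017)]{agapiou2017}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3):405--431, 2017.

\bibitem[Bardet et~al.(2018)]{bardet2018}
J.-B. Bardet, N.~Gozlan, F.~Malrieu, and P.-A. Zitt.
Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence.
\emph{Bernoulli}, 24(1):333--353, 2018.

\bibitem[Bobkov and Ledoux(2000)]{bobkov2000}
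S.~G. Bobkov and M.~Ledoux.
From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities.
\emph{Geometric and Functional Analysis}, 10:1028--1052, 2000.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{Journal of Functional Analysis}, 22(4):366--389, 1976.

\bibitem[Brigati and Pedrotti(2024)]{brigati2024}
G.~Brigati and F.~Pedrotti.
Heat flow, log-concavity, and Lipschitz transport maps.
arXiv:2404.15205, 2024.

\bibitem[Fiedler and Borghi(2026)]{fiedler2026}
C.~Fiedler and G.~Borghi.
Semi-global convergence and finite-sample error bounds for model predictive path integral control.
arXiv:2611.26406, 2026.

\bibitem[Fornasier et~al.(2024)]{fornasier2024}
M.~Fornasier, T.~Klock, and K.~Riedl.
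Consensus-based optimization methods converge globally.
\emph{SIAM Journal on Optimization}, 34(3):2973--3004, 2024.

\bibitem[Fornasier et~al.(2026)]{fornasier2026}
M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina.
From consensus-based optimization to evolution strategies: Proof of global convergence.
arXiv:2602.11677, 2026.

\bibitem[Naldi et~al.(2026)]{naldi2026}
E.~Naldi, H.~Labarri\`ere, C.~Molinari, and S.~Villa.
Convergence of zeroth-order proximal point algorithms in the high-temperature regime.
arXiv:2605.11929, 2026.

\bibitem[Yi et~al.(2026)]{yi2026}
Z.~Yi, C.~Pan, G.~Shi, and G.~Qu.
Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing.
arXiv:2605.16520, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notation}

We translate so that $x^*=0$ and use the following abbreviations.

\begin{center}
\begin{tabular}{lll}
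\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Definition}\\
\midrule
$D$, $B$ & core radius and core & $D_\tau$, $B_\tau$\\
$\eps$ & allowed loss of curvature & $1-C_\alpha$\\
$s$ & variance scale of $P_0$ on the core & $\lambda/\alpha$\\
$v$ & variance scale of $\pi_{x,t}$ on the core & $(1/t+1/s)^{-1}=t-t^2/(t+s)$\\
$L$ & size of the core relative to the tail & $D^2/\tau^2$\\
\bottomrule
\end{tabular}
\end{center}
Condition \eqref{eq:cond} says that $L\ge25d/\eps$ and $s\le D^2$.

\section{Landscape Analysis}\label{app:landscape}

\subsection{Proof for Theorem~\ref{thm:sc}}\label{app:sc}

Everything we need about the nonconvex region is in the following lemma.

\begin{lemma}[Posterior tail]\label{lem:tail}
Under Assumptions~\ref{as:tail} and~\ref{as:core} and condition \eqref{eq:cond}, for all $t>0$ and $x\in\cR(t)$,
\[
T:=\int_{B^c}\|y\|^2\,\pi_{x,t}(y)\,dy\ \le\ \frac\eps4\cdot\frac{t^2}{t+s}.
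\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Mass of a small ball.}
Since $f$ is convex on $B$ and minimal at $0$, we have $p_0(y/8)\ge p_0(y)$ for $y\in B$. Hence
\[
P_0(B/8)=8^{-d}\int_Bp_0(y/8)\,dy\ \ge\ 8^{-d}(1-e^{-L/2})\ \ge\ 0.99\cdot8^{-d}.
\]

\noindent\textbf{Step 2: Kernel comparison.}
Let $r=\|y\|\ge D$ and $z\in B/8$. Then $\|z\|\le r/8$ and $\|x\|/t\le\frac r3\bigl(\frac1t+\frac1{2\tau^2}\bigr)$, so
\[
\log\frac{k(x-y;t)}{k(x-z;t)}
=\frac{\langle x,y-z\rangle}{t}-\frac{r^2-\|z\|^2}{2t}
\le\frac{3r^2}{8}\Bigl(\frac1t+\frac1{2\tau^2}\Bigr)-\frac{63r^2}{128t}
=\frac{3r^2}{16\tau^2}-\frac{15r^2}{128t}.
\]
Because $p(x;t)\ge P_0(B/8)\inf_{z\in B/8}k(x-z;t)$, it follows that
\begin{equation}\label{eq:pointwise}
\pi_{x,t}(y)\le\frac{8^d}{0.99}\;e^{-15r^2/(128t)}\;e^{3r^2/(16\tau^2)}\,p_0(y).
\end{equation}

\noindent\textbf{Step 3: Integration.}
The first exponential supplies the dependence on $t$. Put $u=r^2/t$. Using $s\le r^2$ and $\max_{u\ge0}u^je^{-au}=(j/(ea))^j$, we get
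\begin{equation}\label{eq:first}
\frac{t+s}{t^2}\,r^2e^{-15r^2/(128t)}\le(u+u^2)e^{-15u/128}\le\frac{128}{15e}+\Bigl(\frac{256}{15e}\Bigr)^2<43.
\end{equation}
The second is integrated against the tail. The variable $S=\|y\|^2/\tau^2$ satisfies $P_0(S\ge a)\le e^{-a/2}$ for $a\ge L$, so
\begin{equation}\label{eq:second}
\int_{B^c}e^{3S/16}\,dP_0=e^{3L/16}P_0(S\ge L)+\frac3{16}\int_L^\infty e^{3a/16}P_0(S\ge a)\,da\le\frac85\,e^{-5L/16}.
\end{equation}
Combining \eqref{eq:pointwise}--\eqref{eq:second} with $L\ge25d/\eps$ gives
\[
\frac{t+s}{t^2}\,T\ \le\ 70\cdot8^d\,e^{-7.8\,d/\eps}\ \le\ 70\,\eps\,(8e^{-7.8})^d\ \le\ \frac{70}{300}\,\eps\ <\ \frac\eps4.
\]
Here we used $e^{-a/\eps}\le\eps e^{-a}$ for $a\ge1$, which follows from $e^{1/\eps-1}\ge1/\eps$, and $e^{7.8}>2400$.
\end{proof}

\SCBound*

\begin{proof}
Let $\nu$ be $\pi_{x,t}$ conditioned on $B$, and let $\bar y\in B$ be its mean. The potential $f(y)/\lambda+\|y-x\|^2/(2t)$ of $\nu$ is $(1/v)$-strongly convex. By \eqref{eq:bl}, $\Var_\nu\langle w,y\rangle\le v$ for every unit vector $w$. Outside $B$ we have $\|y-\bar y\|\le2\|y\|$. Splitting the integral at the boundary of $B$ and applying Lemma~\ref{lem:tail},
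\[
\Var_{\pi_{x,t}}\langle w,y\rangle
\le\int\langle w,y-\bar y\rangle^2\,\pi_{x,t}(y)\,dy
\le v+4T
\le t-\frac{C_\alpha t^2}{t+s}.
\]
By \eqref{eq:tweedie}, this is the first assertion.

For the second, conditions (i) and (iii) give $L\ge\frac{2187}{32e}\kappa_0^2\,d/\eps\ge25d/\eps$. Conditions (i) and (v) give $D^2\ge\frac{81}{8e}>2\ge s$. Thus \eqref{eq:old} implies \eqref{eq:cond}. Finally, $C_E\sqrt{1+t/\tau^2}\le\frac13\bigl(1+\frac{t}{2\tau^2}\bigr)$, so $\cR_{SC}(t)\subseteq\cR(t)$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:gap}}

\GapBound*

\begin{proof}
\textbf{Step 1: Reduction to the posterior mean.}
Optimality gives $\langle\nabla g(x_t^*;t),x_t^*\rangle\le0$. By Theorem~\ref{thm:sc} and \eqref{eq:tweedie},
\[
\frac{\lambda c_t}{t}\|x_t^*\|^2\le\langle\nabla g(x_t^*;t)-\nabla g(0;t),x_t^*\rangle\le\frac\lambda t\|\mu_t(0)\|\,\|x_t^*\|.
\]
It therefore suffices to prove
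\begin{equation}\label{eq:mean}
\|\mu_t(0)\|\le\min\Bigl\{\frac{\eps t^2}{4D(t+s)},\,D+\tau\Bigr\}+\frac{\kappa_0-1}{2s}\,v\sqrt{dv}=c_tG(t).
\end{equation}
Let $\bar y$ be the mean of $\pi_{0,t}$ conditioned on $B$. Then $\|\mu_t(0)\|\le\int_{B^c}\|y\|\,\pi_{0,t}(y)\,dy+\|\bar y\|$, and we bound the two terms in turn.

\noindent\textbf{Step 2: The tail.}
The integral is at most $T/D$, so Lemma~\ref{lem:tail} gives the first entry of the minimum. For the second, $\pi_{0,t}$ is $P_0$ reweighted by a decreasing function of $\|y\|$, and such a reweighting cannot increase the mean of $\|y\|$. Hence the integral is at most
\[
\E_{P_0}\|y\|\le D+\int_D^\infty e^{-a^2/(2\tau^2)}\,da\le D+\frac{\tau^2}{D}\le D+\tau.
\]

\noindent\textbf{Step 3: The core.}
On $B$, for $\theta\in[0,1]$, define
\[
h(y)=\frac1\lambda\Bigl(f(y)-\frac{\alpha+\beta}{4}\|y\|^2\Bigr),\qquad
U_\theta(y)=\Bigl(\frac{\alpha+\beta}{2\lambda}+\frac1t\Bigr)\frac{\|y\|^2}{2}+\theta h(y),\qquad
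\nu_\theta\propto e^{-U_\theta}.
\]
The mean of $\nu_0$ is $0$ and the mean of $\nu_1$ is $\bar y$. Since $\nabla f(0)=0$ and $\alpha I\preceq\nabla^2f\preceq\beta I$ almost everywhere on $B$, we have $\|\nabla h(y)\|\le\frac{\kappa_0-1}{2s}\|y\|$.

Each $U_\theta$ is $(1/v)$-strongly convex with $\nabla U_\theta(0)=0$. The field $ye^{-U_\theta}$ extends to $\partial B$ and points outward there, so the divergence theorem gives
\[
\E_{\nu_\theta}\|y\|^2\le v\,\E_{\nu_\theta}\langle y,\nabla U_\theta\rangle\le dv.
\]
For a unit vector $w$, Cauchy--Schwarz and \eqref{eq:bl} now yield
\[
\Bigl|\frac{\partial}{\partial\theta}\E_{\nu_\theta}\langle w,y\rangle\Bigr|
=\bigl|\Cov_{\nu_\theta}(\langle w,y\rangle,h)\bigr|
\le v\bigl(\E_{\nu_\theta}\|\nabla h\|^2\bigr)^{1/2}
\le\frac{\kappa_0-1}{2s}\,v\sqrt{dv}.
\]
Integrating over $\theta$ bounds $\|\bar y\|$ and proves \eqref{eq:mean}.
\end{proof}

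\subsection{Auxiliary Examples}

These examples justify the two comments on the original statements made in Section~\ref{sec:main}.

\begin{proposition}\label{prop:ex}
There are instances satisfying Assumptions~\ref{as:tail} and~\ref{as:core} and all of \eqref{eq:old} with the following properties.
\begin{enumerate}
\item[(a)] For any $d\ge2$: $C_E=2$, and $g(\cdot;t)$ is not convex on $\cR_{SC}(t)$ for some $t>0$.
\item[(b)] For any $d\ge25$, with $\alpha,\beta,\lambda_{\max},C_\alpha,\tau,b$ independent of $d$: $C_E\le1/3$, and for all small $t$ the minimizer $x_t^*$ over $\cR_{SC}(t)$ lies in $B_\tau$ and satisfies $\|x_t^*-x^*\|\ge\sqrt{dt}/4$. This exceeds the bound in Theorem~4.4 of \citet{yi2026}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $\alpha=\beta=1$, $C_\alpha=\frac12$, $\tau=\frac14$, $b=4$, $D^2=4d$ and $\lambda=\lambda_{\max}$. Fix $z$ with $\|z\|=2D$ and set
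\[
f(y)=\min\bigl\{\tfrac12\|y\|^2,\ 1+\tfrac12\|y-z\|^2\bigr\}.
\]
Then $f(y)=\frac12\|y\|^2$ on $B$, and $c\|y\|^2\le f(y)\le\frac12\|y\|^2$ on $\R^d$ for some $c>0$. Consequently $P_0(\|y\|\ge a)\le c^{-d/2}e^{-ca^2/(2\lambda)}$. For small $\lambda$, both assumptions and \eqref{eq:old} therefore hold with $C_E=2$.

Every $\cR_{SC}(t)$ contains the segment $[0,z]$. As $t\to0$, $g(\cdot;t)$ converges pointwise to $f$ plus a constant. This limit is not convex on the segment, since $f(0)=0$, $f(z/2)=2d$ and $f(z)=1$.

(b) Let $\phi(u)=u^2/2$ for $u\ge0$ and $\phi(u)=2u^2$ for $u<0$, and set $f(y)=\sum_i\phi(y_i)$. Take $\alpha=1$, $\beta=4$, $\lambda=\lambda_{\max}=C_\alpha=\frac12$, $\tau=1$, $b=1000$, $D^2=bd$ and $C_E^2=\log d/(2000d)$. Under $P_0$ the coordinates are independent mixtures of half-Gaussians with variance parameters $\frac12$ and $\frac18$, so $\E e^{3y_i^2/4}\le2$. Thus $P_0(\|y\|\ge a)\le2^de^{-3a^2/4}\le e^{-a^2/2}$ for $a\ge D$. The conditions \eqref{eq:old} follow by substitution.

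The function $g(\cdot;t)$ is a sum of identical functions of one variable. The derivative of each at $\xi\sqrt t$ has the sign of
\[
\E\bigl[\phi'(\xi+Z)\,e^{-2t\phi(\xi+Z)}\bigr],\qquad Z\sim\mathcal N(0,1).
\]
As $t\to0$ this tends to $\E\phi'(\xi+Z)$, which equals $-3/\sqrt{2\pi}\in(-1.2,-1)$ at $\xi=0$ and has slope in $[1,4]$. The limit is thus negative at $\xi=\frac14$ and positive at $\xi=2$. For small $t$, $g(\cdot;t)$ therefore has a critical point $\xi_t\sqrt t\,(1,\dots,1)$ with $\frac14<\xi_t<2$. This point lies in $\cR_{SC}(t)\cap B$ for small $t$, and equals $x_t^*$ by Theorem~\ref{thm:sc}. Its norm is at least $\sqrt{dt}/4\ge1.25\sqrt t$, whereas the bound in question is at most $t/(4D)+1.2\sqrt t$.
\end{proof}

\section{Convergence Analysis}\label{app:conv}

\ConvBound*

\begin{proof}
At step $m$, all densities and means are taken at temperature $\lambda_m$. As shown in Appendix~\ref{app:sc}, conditions (i), (iii) and (v) imply \eqref{eq:cond}.

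\noindent\textbf{Step 1: Sampling error.}
For $y\sim\mathcal N(x,t_mI)$, put $W=p_0(y)/p(x;t_m)$. Then $\E W=1$ and $\E[W(y-\mu_{t_m}(x))]=0$. Define
\begin{equation}\label{eq:V}
V=\max_{m\le M_0}\ \sup_{x\in\cR(t_m)}\E\Bigl[W^2\Bigl(1+\frac{\|y-\mu_{t_m}(x)\|^2}{c_m^2\zeta^2}\Bigr)\Bigr].
\end{equation}
This is finite because $p_0$ is bounded, while $1/p(\cdot;t_m)$ and $\mu_{t_m}$ are continuous on the compact set $\cR(t_m)$. Given $x_m\in\cR(t_m)$, we have
\[
x_{m+1}-\mu_{t_m}(x_m)=\frac{N^{-1}\sum_iW_i\,(y_i-\mu_{t_m}(x_m))}{N^{-1}\sum_iW_i}.
\]
Its norm can exceed $c_m\zeta$ only if the denominator is below $\frac12$ or the numerator has norm above $c_m\zeta/2$. By Chebyshev's inequality, this has probability at most $4V/N\le\delta/M$. So with probability at least $1-\delta$, the error is at most $c_m\zeta$ at every step $m<M$ with $x_m\in\cR(t_m)$. We work on this event.

\noindent\textbf{Step 2: Contraction.}
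By \eqref{eq:tweedie} and Theorem~\ref{thm:sc}, $0\preceq\nabla\mu_{t_m}\preceq(1-c_m)I$ on $\cR(t_m)$. Together with \eqref{eq:mean}, this shows that $x_m\in\cR(t_m)$ implies
\begin{equation}\label{eq:rec}
\|x_{m+1}\|\le(1-c_m)\|x_m\|+c_m(G_m+\zeta).
\end{equation}

\noindent\textbf{Step 3: Staying in the convex region.}
We have $C_\alpha\ge\frac12$, $v\le s\le2$, $D\ge1.9\kappa_0^2\sqrt d$, $\kappa_0-1\le\kappa_0^2/4$ and $L\ge25$. Therefore
\[
G_m\le\frac{t_m}{4D}+(\kappa_0-1)\sqrt{2d}\le\frac{Dt_m}{10\tau^2}+\frac D5=\frac35R(t_m).
\]
Since $\zeta\le R(t_m)/5$, \eqref{eq:rec} gives $\|x_{m+1}\|\le(1-c_m/5)R(t_m)$. On the other hand,
\[
1-\frac{R(t_{m+1})}{R(t_m)}\le\frac{(1-\gamma)t_m}{t_m+2\tau^2}\le\frac{t_m}{10(t_m+2)}\le\frac{c_m}{5}.
\]
By induction, $x_m\in\cR(t_m)$ for all $m\le M$. Iterating \eqref{eq:rec} from $M_0$ to $M$, where its coefficients are constant, proves the theorem.
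\end{proof}

\end{document}
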